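\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Fb}{\mathbb{F}_b}
\newcommand{\No}{\mathbb{N}_0}
\newcommand{\bd}{\boldsymbol{d}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\su}{\mathfrak{u}}
\newcommand{\sv}{\mathfrak{v}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\CH}{\widehat{C}}

\title{Column reduced digital nets with smaller quality parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}

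\begin{document}
\maketitle

\begin{abstract}
\noindent Matrix products with quasi-Monte Carlo nodes can be computed quickly if the $j$-th generating matrix of the underlying digital net ends in $w_j$ zero columns, where $w_1\le\dots\le w_s$. Anupindi and Kritzer showed that truncating the matrices of a digital $(t,s)$-sequence in this way gives a quality parameter of at most $t+w_s$. We keep their zero pattern, and hence their algorithm, but modify the remaining entries. Starting from an arbitrary digital $(t,m,s)$-net, we obtain the bound $\max\{w_s,t+w_{s-1}\}$. Starting from a Sobol' or Niederreiter sequence, we obtain $\max_j(w_j+\theta_j)$, where $\theta_j$ is the usual $t$-value of the coordinates $j,\dots,s$ alone. This can be about half of $t+w_s$. We also determine the best linear independence parameter of a column reduced net up to a factor of two, in terms of that of unreduced nets. Finally, for fixed dimension and base, and with $2m$ digits per coordinate, we find the order of the smallest $L_p$ discrepancy of such nets, $2\le p<\infty$, uniformly in the $w_j$.
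\end{abstract}

\section{Introduction}

\subsection{The problem setting}

Let $A$ be a real $s\times\tau$ matrix. Expected values in statistics and uncertainty quantification often lead to a quasi-Monte Carlo (QMC) approximation
\[
\int_{[0,1]^s} f(\bx^\top A)\,\mathrm{d}\bx\approx\frac1N\sum_{k=0}^{N-1}f(\bx_k^\top A).
\]
If $X$ is the matrix with rows $\bx_k^\top$, one has to form $XA$. The standard method needs $\cO(Ns\tau)$ operations for this, which may dominate the total cost.

In \cite{DKLS15}, the cost is lowered by means of a circulant structure in $X$. The paper \cite{DEHKL24} relies instead on repetitions in the columns of $X$. Anupindi and Kritzer \cite{AK24} create such repetitions in a digital net with $N=b^m$ points by choosing \emph{reduction indices} $0=w_1\le\dots\le w_s$ and replacing the last $w_j$ columns of the $j$-th generating matrix by zeros. We call this operation \emph{truncation}. Their main theorem \cite[Theorem 1]{AK24} states that, if the net is derived from a digital $(t,s)$-sequence, then the minimal quality parameter $\widetilde t$ after truncation satisfies
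\begin{equation}\label{eq:AK}
\min\{m,w_s\}\le\widetilde t\le\min\{m,t+w_s\}.
\end{equation}
In the sequel \cite{AK25}, they prove that removing rows instead of columns gives the better bound $\max\{t,w_s\}$, for any digital net, although it saves less computation. For column and column-row reduction, their bound is still $t+w_s$, and it still requires a sequence. We know of no later improvement. Since error bounds contain the factor $b^{\widetilde t}$, the difference between a sum and a maximum is considerable.

For truncation itself, \eqref{eq:AK} cannot be improved \cite[Remark 2]{AK24}, and we shall see that the upper bound is attained even by Niederreiter sequences. The fast algorithm, however, only needs the zero columns. In this paper we choose the other entries differently. The columns that are available to coordinate $j$, but not to coordinate $j+1$, are used for the \emph{leading} digits of coordinate $j$. The resulting bound (Theorem \ref{thm:main}) needs no underlying sequence and is never worse than \eqref{eq:AK}. For Sobol' and Niederreiter sequences, it adds $w_j$ only to the $t$-value of the coordinates $j,\dots,s$.

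The coordinates $j,\dots,s$ of any column reduced net take at most $b^{m-w_j}$ joint values, which limits its quality. We show that this is the only obstruction, up to a factor of two for the linear independence parameter (Theorem \ref{thm:best}) and, in fixed dimension and base, up to a constant factor for the $L_p$ discrepancy with $2\le p<\infty$ (Theorem \ref{thm:disc}, where $2m$ digits are allowed).

Geometrically, inserting leading digits means placing scaled copies of a point set side by side. This device is classical for lattice rules, where it leads to the copy rules of Disney and Sloan \cite{DS92}. Our contribution is to use it to absorb the loss caused by column reduction. Other borrowed arguments are credited where they occur.

\subsection{Digital nets and sequences}

We fix notation and refer to \cite{DP10,N92} for background. Let $b$ be a prime, $s\ge2$, and $[s]=\{1,\dots,s\}$. We write $\be_i$ for the $i$-th unit row vector, and $\overline\su=\max\su$ for $\emptyset\ne\su\subseteq[s]$.

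Matrices $C_1,\dots,C_s\in\Fb^{m\times m}$ generate a \emph{digital net} $\bx_0,\dots,\bx_{b^m-1}$ as follows. If $k=k_0+\dots+k_{m-1}b^{m-1}$, then the base $b$ digits of the $j$-th coordinate of $\bx_k$ are the entries of $C_j(k_0,\dots,k_{m-1})^\top$. Multiplying all $C_j$ from the right by the same invertible matrix only renumbers the points.

\begin{definition}
For $\bd\in\{0,\dots,m\}^s$, the \emph{$\bd$-system} of $C_1,\dots,C_s$ is the family formed by the first $d_j$ rows of $C_j$ for all $j$. It has $|\bd|=d_1+\dots+d_s$ members. The \emph{linear independence parameter} $\rho_m(C_1,\dots,C_s)$ is the largest $\rho\le m$ such that all $\bd$-systems with $|\bd|\le\rho$ are linearly independent.
\end{definition}

The net is a $(t,m,s)$-net if and only if $\rho_m\ge m-t$, so its minimal quality parameter is $m-\rho_m$. We call numbers $t_\su\in\No$ \emph{projection parameters} of the net if
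\[
\rho_m\big((C_j)_{j\in\su}\big)\ge m-t_\su\qquad\text{for all }\emptyset\ne\su\subseteq[s].
\]
A \emph{digital sequence} has infinite generating matrices, and the nets \emph{derived} from it are generated by their left upper $m\times m$ submatrices. It has projection parameters $t_\su$ if all derived nets do, and it is then a $(t_{[s]},s)$-sequence.

Our main hypothesis is that, for some $g,\varepsilon_1,\dots,\varepsilon_s\in\No$, the numbers
\begin{equation}\label{eq:add}
t_\su=g+\sum_{j\in\su}\varepsilon_j
\end{equation}
are projection parameters. Every digital $(t,m,s)$-net satisfies this with $g=t$ and all $\varepsilon_j=0$. A Sobol' or Niederreiter sequence built from polynomials $p_1,\dots,p_s$ satisfies it with $g=0$ and $\varepsilon_j=\deg p_j-1$, because its projections are sequences of the same type (see \cite[Chapter 8]{DP10}).

\begin{definition}
Let $\bw=(w_1,\dots,w_s)$ be an integer vector with $0\le w_1\le\dots\le w_s<m$. A digital net is \emph{$\bw$-reduced} if the last $w_j$ columns of its $j$-th generating matrix are zero for every $j$. With $w_{s+1}:=w_s$, we put
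\[
m_j=m-w_j,\qquad \delta_j=w_{j+1}-w_j.
\]
\end{definition}

We assume $w_s<m$ throughout, since coordinates with $w_j\ge m$ vanish identically and can be left out. It will be convenient not to require $w_1=0$.

\section{The $t$-values of column reduced digital nets}

\subsection{Column reduction with leading unit rows}

Let $C_1,\dots,C_s$ generate a digital net $\cP$. We first define matrices $G_j\in\Fb^{m\times m}$ and numbers $t'_\sv$ in one of two ways.

\begin{itemize}
\item[(S)] If $\cP$ is derived from a digital sequence with projection parameters $t_\sv$, let $G_j=C_j$ and $t'_\sv=t_\sv$.
\item[(N)] If $\cP$ is any digital net with projection parameters $t_\sv$, choose an invertible matrix $S$ such that row $i$ of $C_sS$ is $\be_{m+1-i}$ for all $i\le\rho_m(C_s)$. Let $G_j=C_jS$ for $j<s$. Obtain $G_s$ from $C_sS$ by deleting the first $w_s$ rows and appending $w_s$ zero rows. Let $t'_\sv=t_{\sv\cup\{s\}}$.
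\end{itemize}

Let $G_j'$ consist of the first $m-\delta_j$ rows of $G_j$, with all entries beyond column $m_{j+1}$ replaced by zeros. We set
\begin{equation}\label{eq:constr}
\CH_j=\begin{pmatrix}\be_{m_j}\\ \be_{m_j-1}\\ \vdots\\ \be_{m_{j+1}+1}\\ G_j'\end{pmatrix}\in\Fb^{m\times m}.
\end{equation}
There are $\delta_j$ unit rows, possibly none. The matrices $\CH_j$ generate a $\bw$-reduced net. Its quality is governed by the nonnegative numbers
\begin{equation}\label{eq:sigma}
\sigma_\sv=t'_\sv+w_{\overline\sv}-\sum_{j\in\sv,\ j<\overline\sv}\delta_j,\qquad\emptyset\ne\sv\subseteq[s].
\end{equation}
As in \cite{AK24}, we prove independence by projecting onto leading columns. Here the number of these columns will depend on the system of rows.

\begin{lemma}\label{lem:cut}
Let $\emptyset\ne\sv\subseteq[s]$ and $m_{\overline\sv+1}\le n\le m_{\overline\sv}$. Let $a_j\in\No$, $j\in\sv$, have sum at most $n-t'_\sv$. Then the first $a_j$ rows of the $G_j$, $j\in\sv$, restricted to their first $n$ entries, are linearly independent.
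\end{lemma}

\begin{proof}
In case (S), this is the defining property of the derived net with $b^n$ points.

In case (N), take the unrestricted rows and adjoin the first $m-n$ rows of $C_sS$. If $s\in\sv$, then $n=m_s$, so the adjoined rows are exactly those deleted in the definition of $G_s$. Whether or not $s\in\sv$, we therefore get a $\bd$-system of the matrices $C_jS$, $j\in\sv\cup\{s\}$, with $|\bd|\le m-t_{\sv\cup\{s\}}$. This system is linearly independent. In particular $m-n\le\rho_m(C_s)$, so the adjoined rows are $\be_m,\dots,\be_{n+1}$. The other rows are independent modulo the span of these vectors, which is the assertion.
\end{proof}

\begin{lemma}\label{lem:key}
Let $\bd\ne\boldsymbol0$, let $\ell$ be the largest index with $d_\ell>0$, and let $\sv=\{j:d_j>\delta_j\}\cup\{\ell\}$. If $|\bd|\le m-\sigma_\sv$, then the $\bd$-system of $\CH_1,\dots,\CH_s$ is linearly independent.
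\end{lemma}

\begin{proof}
Put $h=\min\{d_\ell,\delta_\ell\}$, $n=m_\ell-h$, and $a_j=\max\{d_j-\delta_j,0\}$. Then $\overline\sv=\ell$ and $m_{\ell+1}\le n\le m_\ell$. The system consists of some of the unit rows in \eqref{eq:constr} and of the first $a_j$ rows of $G_j'$ for $j\in\sv$.

The unit rows from $\CH_j$ have indices in $(m_{j+1},m_j]$ if $j<\ell$, and in $(n,m_\ell]$ if $j=\ell$. Hence they are pairwise distinct and vanish in the first $n$ columns.

If $a_j>0$, then $m_{j+1}\ge n$. This is clear for $j<\ell$, and $a_\ell>0$ implies $h=\delta_\ell$. So the selected rows of $G_j'$ agree with those of $G_j$ in the first $n$ columns. Their number is
\[
\sum_{j\in\sv}a_j=\sum_{j\in\sv}d_j-\sum_{j\in\sv,\ j<\ell}\delta_j-h
\le m-t'_\sv-w_\ell-h=n-t'_\sv .
\]
Now restrict a vanishing linear combination of the system to the first $n$ columns. By Lemma \ref{lem:cut}, the rows of the $G_j'$ have coefficient zero. What remains is a combination of distinct unit vectors, so all coefficients are zero.
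\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $\cP$ be a digital net over $\Fb$ with $b^m$ points and projection parameters \eqref{eq:add}, not necessarily derived from a sequence. Let $0\le w_1\le\dots\le w_s<m$, and put
\[
\theta_j=g+\varepsilon_j+\dots+\varepsilon_s,\qquad
T=\max\Big\{w_s,\ \max_{1\le j<s}(w_j+\theta_j)\Big\}.
\]
Then one can construct explicitly from $\cP$ a $\bw$-reduced net whose minimal quality parameter $\widehat t$ satisfies
\begin{equation}\label{eq:main}
w_s\le\widehat t\le\min\{m,T\}.
\end{equation}
In particular:
\begin{itemize}
\item[(a)] Every digital $(t,m,s)$-net yields $\widehat t\le\max\{w_s,t+w_{s-1}\}$.
\item[(b)] If $t=\theta_1$ and $w_j\le\varepsilon_1+\dots+\varepsilon_{j-1}$ for all $j<s$, then $\widehat t\le\max\{t,w_s\}$.
\item[(c)] If $w_s-w_j\ge\theta_j$ for all $j<s$, then $\widehat t=w_s$, which is optimal.
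\end{itemize}
\end{theorem}

\begin{proof}
The last matrix of any $\bw$-reduced net has rank at most $m-w_s$, which gives the lower bound. For the upper bound we may assume $T<m$.

Put $w_j'=T-\theta_j$ for $j\in[s]$. Then $w'_j\ge w_j$ and $w'_{j+1}-w'_j=\varepsilon_j$ for $j<s$, and $w_s'\le T<m$. Form the matrices \eqref{eq:constr} in case (N), using the reduction indices $w_j'$. For $\sv\ne\emptyset$ and $\ell=\overline\sv$, the number \eqref{eq:sigma} becomes
\[
\sigma_\sv=t_{\sv\cup\{s\}}+w'_\ell-\sum_{j\in\sv,\ j<\ell}\varepsilon_j
=w'_\ell+g+\sum_{j\in\{\ell,s\}}\varepsilon_j\le w'_\ell+\theta_\ell=T.
\]
Lemma \ref{lem:key} gives $\rho_m(\CH_1,\dots,\CH_s)\ge m-T$.

The matrices with $j<s$ already have the required zero columns. To treat $\CH_s$, replace its last $T$ rows by zeros, which does not affect any $\bd$-system with $|\bd|\le m-T$. Its first $m-T$ rows are independent and vanish in the last $w_s'$ columns. So there is an invertible block diagonal matrix $S'=\operatorname{diag}(S_0,I_{w'_s})$ that maps them to $\be_1,\dots,\be_{m-T}$. Multiply all $s$ matrices from the right by $S'$. This preserves $\rho_m$ and leaves the last $w_s'$ columns of each matrix unchanged. For $j<s$, the $j$-th matrix thus still ends in $w'_j\ge w_j$ zero columns, and the last matrix now ends in $T\ge w_s$ zero columns. This proves \eqref{eq:main}.

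For (a), take $g=t$ and all $\varepsilon_j=0$. The assumptions of (b) and (c) say that, for all $j<s$, we have $w_j+\theta_j\le t$ and $w_j+\theta_j\le w_s$, respectively.
\end{proof}

\subsection{Comparison with truncation}

We next show that Theorem \ref{thm:main} improves the nets themselves, and not only the estimate. Let $p_1,\dots,p_s\in\Fb[x]$ be distinct monic irreducible polynomials of degrees $\eta_1,\dots,\eta_s$. In the $j$-th matrix of the Niederreiter sequence \cite[Section 4.5]{N92}, row $(a-1)\eta_j+k+1$, where $a\ge1$ and $0\le k<\eta_j$, lists the coefficients of $x^{-1},x^{-2},\dots$ in $x^k/p_j^a$. Dick and Niederreiter \cite{DN08} proved that $t=\sum_j(\eta_j-1)$ is the exact $t$-value of this sequence. The following is the counterpart for truncation.

\begin{proposition}\label{prop:trunc}
Let $p_1=x$, and fix $0=w_1\le\dots\le w_s$ with $w_s\ge1$. Then, for infinitely many $m$, the truncated Niederreiter net has minimal quality parameter exactly $t+w_s$.
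\end{proposition}

\begin{proof}
Let $J=\{j:w_j<w_s\}$, so that $1\in J$ and $s\notin J$. Put $U=\prod_{j\in J}p_j$ and $V=\prod_{j\notin J}p_j$. Let $q\ge w_s$ be a power of $b$, and let $\alpha$ be a positive multiple of $q$ and of all $b^{\eta_j}-1$. Let $\beta$ be any positive multiple of $\alpha$ and of the order of the unit group of $\Fb[x]/(V^\alpha)$. Set $a_j=\beta$ for $j\in J$ and $a_j=\alpha$ otherwise, and put
\[
n=\sum_{j=1}^s a_j\eta_j,\qquad m=n+w_s-1.
\]
Consider the partial fraction decomposition
\[
f=U^{-\beta}V^{-\alpha}=\sum_{j=1}^sf_j,\qquad f_j=h_j/p_j^{a_j},\quad \deg h_j<a_j\eta_j .
\]
Since $p_i^{a_i}\equiv1\pmod{p_j}$ for $i\ne j$, we have $h_j\equiv1\pmod{p_j}$. Expanding $h_j$ in powers of $p_j$ shows that the coefficient sequence of $f_j$ is a nontrivial combination of the first $d_j=(a_j-1)\eta_j+1$ rows of the $j$-th matrix. Here $|\bd|=n-t$. We claim that the corresponding combinations of the truncated rows add up to zero in every column $r\le m$.

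If $r<n$, then column $r$ is retained in all matrices, and the coefficient of $x^{-r}$ in $f$ is zero.

If $n<r\le m$, then $q\nmid r$. As $f$ is a $q$-th power, so is each $f_j$, by the uniqueness of partial fractions. Hence $x^{-r}$ occurs in none of the $f_j$.

Column $n$ is retained exactly for $j\in J$. From $U^\beta\equiv1\pmod{V^\alpha}$ we see that the denominator of $f-V^{-\alpha}$ divides $U^\beta$. Thus $\sum_{j\in J}f_j=f-V^{-\alpha}$. Since $x\nmid V$, we also have $x^\beta\equiv1\pmod{V^\alpha}$, so the coefficients of $x^{-1},x^{-2},\dots$ in $V^{-\alpha}$ have period $\beta$. As $n\equiv\alpha\deg V\pmod\beta$, the coefficient of $x^{-n}$ in $V^{-\alpha}$ equals its leading coefficient $1$. The coefficient of $x^{-n}$ in $f$ is also $1$, and the claim follows.

Consequently $\rho_m\le n-t-1=m-w_s-t$ for the truncated matrices. Equality follows from \eqref{eq:AK}, and there are infinitely many choices of $\beta$.
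\end{proof}

\begin{remark}
Let $w_j=\sum_{i<j}(\eta_i-1)$, with $w_s\ge1$. For the values of $m$ in Proposition \ref{prop:trunc}, truncation gives exactly $2t-\eta_s+1$. Theorem \ref{thm:main}(b), applied to the same sequence, gives at most $t$.
\end{remark}

\begin{remark}
For nets whose minimal quality parameter is $t$, \cite[Theorem 1]{AK24} also asserts that $\widetilde t\ge\max\{t,w_s\}$. We do not use this part, because truncation can destroy a linear dependence, as the following example shows.

Let $t\ge2$, $m=t+1$, and $\bw=(0,1)$. The identity matrix $D_1$ and the Pascal matrix $D_2$ generate a $(0,2)$-sequence, and both have first column $(1,0,0,\dots)^\top$. Let $A_1$ and $A_2$ have $t$ columns and the rows $\be_1,\be_t,\be_{t-1},\dots,\be_2$ and $\be_1,\be_2,\dots,\be_t$, respectively, followed by zero rows. The matrices $(A_j\mid D_j)$ generate a $(t,2)$-sequence. Their $m\times m$ submatrices both have first row $\be_1+\be_m$, so the derived net has minimal quality parameter $t$. After truncation, the first $t$ rows are $\be_1+\be_m,\be_t,\dots,\be_2$ and $\be_1,\dots,\be_t$. Every $\bd$-system with $|\bd|=t$ is now independent, so $\widetilde t=1$.
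\end{remark}

\subsection{The best possible $t$-value}

Let $\rho^*(m,\bw)$ be the largest linear independence parameter of a $\bw$-reduced net, and let $t^*(m,\bw)=m-\rho^*(m,\bw)$. Let $R_b(n,k)$ be the largest linear independence parameter of $k$ arbitrary matrices in $\Fb^{n\times n}$. Finally, list the monic irreducible polynomials $p_1,p_2,\dots$ over $\Fb$ by nondecreasing degree, and put $T_b(k)=\sum_{i\le k}(\deg p_i-1)$. Then $T_b(k)=0$ for $0\le k\le b$, and $T_b(k)=\cO(k\log k)$, see \cite[Section 4.5]{N92}.

\begin{theorem}\label{thm:best}
Let $0\le w_1\le\dots\le w_s<m$ and $R=\min_{j\in[s]}R_b(m_j,s-j+1)$. Then
\begin{equation}\label{eq:two}
\lceil R/2\rceil\le\rho^*(m,\bw)\le R.
\end{equation}
Furthermore,
\begin{equation}\label{eq:sandwich}
\max_{j\in[s]}\Big(w_j+\Big\lfloor\frac{s-j}{b+1}\Big\rfloor\Big)\le t^*(m,\bw)\le\max_{j\in[s]}\big(w_j+T_b(s-j)\big),
\end{equation}
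where for the lower bound in \eqref{eq:sandwich} we assume $m\ge w_s+s$.
\end{theorem}

Besides Theorem \ref{thm:main}, the proof uses the sphere packing, Gilbert--Varshamov, and Plotkin arguments of coding theory. These are known for unreduced nets, see \cite{BP07,BES02}. A Gilbert--Varshamov argument with a staircase pattern appears for rate-compatible codes in \cite{HLZSH17}.

\begin{proof}
Consider a $\bw$-reduced net with linear independence parameter $\rho$. Then $\rho\le m_s\le m_j$, and the left upper $m_j\times m_j$ submatrices of the matrices with indices $j,\dots,s$ have parameter at least $\rho$. This gives the upper bound in \eqref{eq:two}.

For the lower bound, put $r=\lceil R/2\rceil\ge1$. The \emph{weight} of a row vector is the position of its last nonzero entry, and zero for the zero vector. The weight of a tuple of vectors is the sum of their weights. Let $W_k$ be the number of $k$-tuples of weight at most $r-1$. We claim that
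\begin{equation}\label{eq:ball}
W_{s-j+1}<b^{m_j}\qquad\text{for all }j\in[s].
\end{equation}
Take matrices $H_j,\dots,H_s\in\Fb^{m_j\times m_j}$ with parameter at least $R\ge2r-1$. Consider all tuples of weight at most $r-1$ together with one tuple of weight $r$. The difference of any two of them has weight at most $2r-1$. Hence $(\lambda_j,\dots,\lambda_s)\mapsto\sum_l\lambda_lH_l$ is injective on this set, which proves \eqref{eq:ball}.

We now choose $m\times m$ matrices $B_s,B_{s-1},\dots,B_1$ in this order, row by row. Rows after the $r$-th are zero. For $i\le r$, let row $i$ of $B_j$ vanish beyond column $m_j$ and differ from all vectors $\sum_{l\ge j}\lambda_lB_l$ for which $\lambda_j$ has weight less than $i$ and $(\lambda_j,\dots,\lambda_s)$ has weight at most $r-1$. This is possible by \eqref{eq:ball}. Suppose that $\sum_l\lambda_lB_l=0$ for a nonzero tuple of weight at most $r$. Let $j$ be minimal with $\lambda_j\ne0$, and let $i$ be the weight of $\lambda_j$. Solving for row $i$ of $B_j$ shows that it is one of the excluded vectors, a contradiction. This proves \eqref{eq:two}.

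For the upper bound in \eqref{eq:sandwich}, let $C_j$, $j<s$, be the $m\times m$ Niederreiter matrix of $p_{s-j}$, and let $C_s$ have the rows $\be_m,\dots,\be_1$. This is the standard way of adding a coordinate to a sequence. A $\bd$-system is independent if its rows from $C_1,\dots,C_{s-1}$ are independent in the first $m-d_s$ columns. So \eqref{eq:add} holds with $g=\varepsilon_s=0$ and $\varepsilon_j=\deg p_{s-j}-1$ for $j<s$. Then $\theta_j=T_b(s-j)$, and Theorem \ref{thm:main} applies.

By \eqref{eq:two}, the lower bound in \eqref{eq:sandwich} follows from
\begin{equation}\label{eq:plotkin}
R_b(n,k)\le n-\Big\lfloor\frac{k-1}{b+1}\Big\rfloor\qquad\text{for }k\le n.
\end{equation}
This is trivial for $k\le b+1$. Otherwise, take $k$ matrices and $\bd=(n+3-k,1,\dots,1)$. The $\bd$-system has $n+2$ members, so its space of linear relations contains a plane. For each of the $k$ matrices, the coefficient of the last selected row vanishes on at least one of the $b+1$ lines through the origin in this plane. Thus some nontrivial relation avoids at least $\lceil k/(b+1)\rceil$ of these last rows. Removing them shows that $R_b(n,k)\le n+1-\lceil k/(b+1)\rceil$, which is \eqref{eq:plotkin}.
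\end{proof}

\begin{remark}
By \eqref{eq:plotkin}, every digital $(t,s)$-sequence has $t\ge\lfloor(s-1)/(b+1)\rfloor$. So $t+w_s$ exceeds $w_s$ by at least this amount, whichever sequence is used. In contrast, $t^*(m,\bw)=w_s$ whenever $w_s-w_j\ge T_b(s-j)$ for all $j$. Also, the upper bound in \eqref{eq:AK} is trivial once $s>(b+1)(m-w_s)$, whereas \eqref{eq:two} applies in all dimensions.

For large $s$ and slowly growing $w_j$, it is better to apply Theorem \ref{thm:main} to a Niederreiter--Xing sequence, which has $t=\cO(s)$ \cite[Chapter 8]{DP10}, than to use the upper bound in \eqref{eq:sandwich}.
\end{remark}

\begin{example}
For $b=2$, the values $T_2(0),\dots,T_2(8)$ are $0,0,0,1,3,5,8,11,14$. Let $s=8$ and $\bw=(0,0,0,1,3,5,8,11)$. Truncating the Niederreiter sequence with $p_1=x$ gives the $t$-value $25$ for infinitely many $m$. Theorem \ref{thm:main}, applied to the same sequence, gives at most $14$. The net used for \eqref{eq:sandwich} has $t$-value $11=w_s$, which is optimal.
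\end{example}

\section{Projections of column reduced digital nets}

The proof of Theorem \ref{thm:main} changes the reduction indices in order to optimize the $t$-value of the whole net. In weighted spaces one needs all projections to be good at the same time. For this purpose we use \eqref{eq:constr} with the given indices.

\begin{corollary}\label{cor:proj}
In both cases {\rm(S)} and {\rm(N)}, the minimal quality parameters $\widehat t_\su$ of the projections of the net \eqref{eq:constr} satisfy
\begin{equation}\label{eq:proj}
\widehat t_\su\le\max_{\emptyset\ne\sv\subseteq\su}\sigma_\sv\qquad\text{for all }\emptyset\ne\su\subseteq[s].
\end{equation}
In case {\rm(S)}, for a sequence with projection parameters \eqref{eq:add}, we have
\begin{equation}\label{eq:projadd}
\widehat t_\su\le t_\su+w_{\overline\su}-\sum_{j\in\su,\ j<\overline\su}\min\{\varepsilon_j,\delta_j\}.
\end{equation}
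\end{corollary}

\begin{proof}
If $\bd$ is supported in $\su$, then the set $\sv$ in Lemma \ref{lem:key} is contained in $\su$. This gives \eqref{eq:proj}. For \eqref{eq:projadd}, let $\emptyset\ne\sv\subseteq\su$ and compare
\[
\sigma_\sv=g+w_1+\sum_{j\in\sv}\varepsilon_j+\sum_{j<\overline\sv,\ j\notin\sv}\delta_j
\quad\text{with}\quad
t_\su+w_{\overline\su}=g+w_1+\sum_{j\in\su}\varepsilon_j+\sum_{j<\overline\su}\delta_j .
\]
Each term of the first expression occurs in the second. For each $j\in\su$ with $j<\overline\su$, the second contains both $\varepsilon_j$ and $\delta_j$, and the first contains at most one of them.
\end{proof}

The minimal projection parameters of a sequence satisfy $t_\sv\le t_\su$ for $\sv\subseteq\su$. In case (S), the bound \eqref{eq:proj} with these parameters is therefore at most the bound $t_\su+w_{\overline\su}$ of \cite[Corollary 1]{AK24}, for every sequence and every $\su$.

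As an example, take the indices $w_j=\lfloor\log_2j\rfloor$ from the experiments in \cite{AK24}, and a binary Sobol' or Niederreiter sequence in its usual order. Then $\delta_1=1$, $\delta_2=0$, and $\delta_j\le1\le\varepsilon_j$ for $j\ge3$. Hence \eqref{eq:projadd} gives $\widehat t_{[s]}\le t+1$ in place of $t+\lfloor\log_2s\rfloor$.

\section{Applications of column reduced digital nets}

\subsection{The reduced matrix product}

In a $\bw$-reduced net, the $j$-th coordinate of $\bx_k$ depends only on $k$ modulo $b^{m_j}$. This is the only property used by \cite[Algorithm 1]{AK24}. For $w_1=0$ and given generating matrices, that algorithm therefore generates the points of our nets and computes $XA$ in
\[
\cO\Big(\sum_{j=1}^sb^{m_j}(\tau+m\,m_j)\Big)
\]
operations, as it does for truncated nets. The same holds if the matrices have $2m$ rows and $m$ columns, so that each coordinate has $2m$ digits. We admit such matrices in the next subsection.

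\subsection{Error analysis}

For a multiset $\cQ$ of $N$ points in $[0,1)^s$, let
\[
\Delta_\cQ(\bx)=\frac{\#\{\by\in\cQ:y_j<x_j\text{ for all }j\}}{N}-\prod_{j=1}^sx_j,
\]
and let $L_p(\cQ)$ be the $L_p$ norm of $\Delta_\cQ$ on $[0,1)^s$. These discrepancies bound the QMC error through inequalities of Koksma--Hlawka type \cite{DP10}, and $L_\infty$ is the star discrepancy. For fixed $s$, $b$, and $t$, the bound \eqref{eq:AK} leads to $L_\infty=\cO(b^{w_s}m^{s-1}/b^m)$. There, the largest reduction factor multiplies the largest power of $m$. The next theorem separates the two. Put
\[
E_\kappa=\max_{j\in[s]}\frac{b^{w_j}\,(m-w_j)^{\kappa(s-j)}}{b^m}.
\]

\begin{theorem}\label{thm:disc}
Let $0\le w_1\le\dots\le w_s<m$ and $2\le p<\infty$. The following statements hold with positive constants that do not depend on $m$ or $\bw$.
\begin{itemize}
\item[(a)] Some $\bw$-reduced net with $m\times m$ matrices has $L_\infty\le C_{b,s}E_1$.
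\item[(b)] Some $\bw$-reduced net with $2m\times m$ matrices has $L_p\le C_{b,s,p}E_{1/2}$.
\item[(c)] Every $\bw$-reduced net, with any number of digits, has $L_p\ge c_sE_{1/2}$.
\end{itemize}
\end{theorem}

\begin{proof}
We prove (a) and (b) together, writing $p=\infty$ and $\kappa=1$ for (a), and $\kappa=1/2$ for (b). For each $n\ge1$ there is a digital net $\cQ$ with $b^n$ points whose projections satisfy
\begin{equation}\label{eq:input}
L_p(\cQ_\sv)\le C\,n^{\kappa(|\sv|-1)}b^{-n}\qquad\text{for all }\emptyset\ne\sv\subseteq[s],
\end{equation}
where $C$ depends only on $b$, $s$, and $p$. For $p=\infty$, this is the classical bound \cite[Section 4.1]{N92} for nets derived from a Niederreiter sequence, which have $n\times n$ matrices. For $p<\infty$, take order 2 digital nets with $2n\times n$ matrices and quality parameter bounded in $n$, as obtained by digit interlacing \cite[Chapter 15]{DP10}. Their projections are again such nets, so \eqref{eq:input} is \cite[Corollary 1.8]{M15}.

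If $E_\kappa>1/b$, then every point set has $L_p\le1<bE_\kappa$. Otherwise let
\[
n=\lfloor\log_b(1/E_\kappa)\rfloor\ge1,\qquad\delta=\lfloor\kappa\log_bn\rfloor .
\]
For every $j$ we have $n\le m_j-\kappa(s-j)\log_bm_j\le m_j$, and hence
\begin{equation}\label{eq:fit}
n+(s-j)\delta\le m_j .
\end{equation}
Extend the matrices of $\cQ$ to $m$ columns by zeros. For $j<s$, put on top of the $j$-th matrix the $\delta$ unit rows with indices in $(n+(s-j-1)\delta,\,n+(s-j)\delta]$. By \eqref{eq:fit}, the matrices now have at most $m$ rows in (a) and at most $2m$ rows in (b), and we fill them up with zero rows. Again by \eqref{eq:fit}, they generate a $\bw$-reduced net $\cR$.

Let $K_j=b^\delta$ for $j<s$, and $K_s=1$. Then $\cR$ consists of the points $((a_j+y_j)/K_j)_{j\in[s]}$ with $\by\in\cQ$ and integers $0\le a_j<K_j$, each choice occurring equally often. For $x,y\in[0,1)$ and a positive integer $K$, with $\{\cdot\}$ denoting the fractional part,
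\[
\frac1K\sum_{a=0}^{K-1}\mathbf 1\Big[\frac{a+y}K<x\Big]=\frac{\lfloor Kx\rfloor}K+\frac{\mathbf 1[y<\{Kx\}]}K,
\qquad x=\frac{\lfloor Kx\rfloor}K+\frac{\{Kx\}}K.
\]
Multiplying over the coordinates, averaging over $\cQ$, and subtracting gives
\[
\Delta_\cR(\bx)=\sum_{\emptyset\ne\sv\subseteq[s]}\ \prod_{j\notin\sv}\frac{\lfloor K_jx_j\rfloor}{K_j}\ \prod_{j\in\sv}\frac1{K_j}\ \Delta_{\cQ_\sv}\big((\{K_jx_j\})_{j\in\sv}\big).
\]
The first product is at most $1$, the second is at most $b^{-\delta(|\sv|-1)}$, and the maps $x\mapsto\{K_jx\}$ preserve Lebesgue measure. Using \eqref{eq:input}, $n^\kappa<b^{\delta+1}$, and $b^{-n-1}<E_\kappa$, we obtain
\[
L_p(\cR)\le Cb^{-n}\sum_{\sv\ne\emptyset}(n^\kappa b^{-\delta})^{|\sv|-1}\le C(b+1)^sb^{-n-1}\le C(b+1)^sE_\kappa .
\]

For (c), it suffices to treat $p=2$. We apply Roth's method \cite{R54} to the last coordinates. Let $\cR$ be any $\bw$-reduced net, fix $j$, and put $k=s-j+1$. The projection of $\cR$ onto the coordinates $j,\dots,s$ has at most $b^{m_j}$ distinct points. Choose $\ell$ with $2b^{m_j}\le2^\ell<4b^{m_j}$. Dyadic boxes in $[0,1)^k$ of volume $2^{-\ell}$ have $\binom{\ell+k-1}{k-1}$ possible shapes. For each shape, at least $2^{\ell-1}$ boxes $I$ contain no projected point.

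For such a box, let $h_I$ be the product of the $\pm1$-valued Haar functions of its sides, regarded as a function on $[0,1)^s$. The $h_I$ are pairwise orthogonal, and $\|h_I\|_2^2=2^{-\ell}$. As $I$ contains no projected point, $h_I$ is orthogonal to the counting part of $\Delta_\cR$. The volume part gives
\[
|\langle\Delta_\cR,h_I\rangle|=2^{-(j-1)}4^{-k-\ell}\ge4^{-s-\ell}.
\]
By Bessel's inequality and $\ell\ge m_j$,
\[
L_2(\cR)^2\ge\binom{\ell+k-1}{k-1}\,2^{\ell-1}\,2^{\ell}\,16^{-s-\ell}
\ge\frac{1}{2\cdot16^{s+1}(s-1)!}\cdot\frac{m_j^{s-j}}{b^{2m_j}} .
\]
Taking the maximum over $j$ completes the proof.
\end{proof}

\begin{remark}
Fix $s$ and $b$, and let $\bw$ depend on $m$. For $w_j=\lfloor(j-1)\log_bm\rfloor$, the star discrepancy bound obtained from \eqref{eq:AK} has order $m^{2(s-1)}/b^m$. Part (a) gives $m^{s-1}/b^m$, the classical bound for unreduced nets.

For fixed $2\le p<\infty$, parts (b) and (c) show that $\bw$-reduced nets with $2m$ digits can attain the optimal order $m^{(s-1)/2}/b^m$ if and only if
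\[
w_j\le\tfrac{j-1}2\log_bm+\cO(1)\qquad\text{for all }j\in[s].
\]
Sufficiency is immediate. Conversely, $E_{1/2}=\cO(m^{(s-1)/2}/b^m)$ first forces $w_j=\cO(\log m)$. Then $m_j\ge m/2$ for large $m$, and so $b^{w_j}=\cO(m^{(j-1)/2})$.
\end{remark}

\section{Conclusion}

The zero columns needed for the fast matrix product require neither an underlying sequence nor the full loss $t+w_s$ of truncation. With leading unit rows, every digital net gives a column reduced net of controlled quality. Under the additive hypothesis \eqref{eq:add}, each reduction index is added only to the $t$-value of the coordinates from that index on. The same groups of coordinates determine the best linear independence parameter up to a factor of two and, in fixed dimension, the order of the best $L_p$ discrepancy for $2\le p<\infty$.

Two questions remain open. The terms added to $w_j$ on the two sides of \eqref{eq:sandwich} differ by a logarithmic factor, and we do not know whether $T_b(s-j)$ can be replaced by $\cO(s-j)$. We also have no matching lower bound for the star discrepancy estimate in Theorem \ref{thm:disc}(a).

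\end{document}
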